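# On the Optimal Finite-State Chain of IS Simulation for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study importance sampling (IS) for the error probability of the likelihood ratio test between two hidden Markov models with positive matrices. Let the models have $d_0$ and $d_1$ hidden states, with $r=d_0+d_1-2\ge1$, and let the threshold lie strictly between the mean log-likelihood ratio rates of the two models. For almost every pair of models, we show that no finite-state simulation chain is efficient, and that the best chain with $M$ states loses $\exp(-\Theta(M^{1/r}))$ in the variance exponent. To make the relative variance polynomial in the block length $n$, $\Theta((\log n)^r)$ states are necessary and sufficient. Chains whose state is determined by their past output, including Markov chains of any order, need $n^{\Theta(1)}$ states. The lower bounds hold even for time-varying chains designed for the given $n$.**

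***Index Terms*—Hidden Markov model, importance sampling simulation, Kullback–Leibler (KL) divergence, positive realization, twisted distribution.**

## I. Introduction

Importance sampling (IS) is the standard way to estimate an error probability that is too small to be seen in an ordinary Monte Carlo run. Samples are drawn from a simulation distribution under which errors are common, and are then reweighted. The simulation distribution is called *efficient* if the second moment of the estimate decays at twice the exponential rate of the probability itself.

For the sample average of a finite Markov chain, the best choice is known. Bucklew, Ney, and Sadowsky [2] proved that a twisted chain is the only efficient Markov chain. Nakagawa [1] gave a geometric proof and expressed the loss of any other chain as a sum of two Kullback–Leibler (KL) divergences. He ended by suggesting that, in more complicated problems too, the optimum over a wide class could be shown to be a twisted distribution.

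We take up such a problem: the likelihood ratio test between two hidden Markov models. It arises when a detector faces a channel with an unobserved state. The log-likelihood ratio is additive along a filter process with a continuous state space [4], and twisting is available on general state spaces [2], [3]. These results do not say whether a finite simulation chain can be efficient, or how close it can come.

Work on finite approximations leaves the same question open. Finesso, Grassi, and Spreij [5] study approximation in divergence rate by a hidden Markov model of given size. Marzen and Crutchfield [6] obtain power-law upper bounds for prediction by quantizing the filter or remembering recent symbols. For Rényi entropies of integer order, tensor powers give exact finite formulas [7]. We know of no earlier matching bounds for the present problem.

In this correspondence, we determine the price of a finite state space. For models with positive matrices that satisfy an explicit generic condition, the least loss in the variance exponent with $M$ states is
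$$\exp(-\Theta(M^{1/r})).$$
Here $r\ge1$ is an integer defined in (5), equal to $d_0+d_1-2$ in the usual range of thresholds. Under the same condition, an efficient finite chain exists exactly when $r=0$. When $r\ge1$, every chain with deterministic memory loses at least a negative power of $M$. Hidden randomness in the simulation chain thus reduces the number of states needed for polynomial relative variance from a power of $n$ to $(\log n)^r$.

The construction combines two known ideas: finite-rank approximation of analytic transfer operators [8]–[10], and realization through an invariant polyhedral cone [11]. We show that positivity costs only a constant factor in the number of states. The converse is a quantitative form of the rank obstruction of [12]. Its main step shows that a bounded holomorphic function that is small on the possibly very thin set of filter values is small on a ball. For this we repeatedly reduce a doubling index, an idea used for elliptic equations in [13], and apply Siu's theorem [17].

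## II. Importance Sampling Simulation for Hidden Markov Models

Let $\Omega$ be a finite alphabet with at least two letters. For $j=0,1$ and $x\in\Omega$, let $A_j(x)$ be a $d_j\times d_j$ matrix with strictly positive entries, such that $\sum_xA_j(x)$ is stochastic. For a word $w=x_1\cdots x_n$, put $A_j(w)=A_j(x_1)\cdots A_j(x_n)$. The two models are
$$P_j(w)=p_jA_j(w)\mathbf 1,$$
where $p_j$ is a probability vector and $\mathbf 1$ denotes a row or column of ones.

For $|w|\ge1$, all entries of $A_j(w)$ are within a constant factor of one another. By Birkhoff's contraction theorem [14, Ch. 3], there is $\theta\in(0,1)$ such that
$$\frac{(uA_j(w)y)\,(u'A_j(w)y')}{(uA_j(w)y')\,(u'A_j(w)y)}=\exp O(\theta^{|w|})\tag{1}$$
uniformly over nonzero nonnegative rows $u,u'$ and columns $y,y'$.

We wish to estimate
$$\alpha_n=P_0(\Gamma_n),\qquad \Gamma_n=\{x^n:S_n(x^n)>nc\},\qquad S_n=\log\frac{P_1(x^n)}{P_0(x^n)}.$$
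Its asymptotic behavior follows from a known theorem. For a function $f$ on $\Omega^{\mathbb N}$, write $\Sigma_nf(x)=\sum_{i=1}^nf(x_i^\infty)$.

*Theorem 1 (see [15, Chs. 3, 4]):* Let $f,g$ be real Hölder functions on $\Omega^{\mathbb N}$. There are an analytic function $\Lambda$ and shift-invariant probabilities $\mu_s$, $s\in\mathbb R$, such that
$$\mu_s(x^n)=\exp\{\Sigma_n(f+sg)(x)-n\Lambda(s)+O(1)\},\qquad \int g\,d\mu_s=\Lambda'(s).$$
If $\Lambda$ is not affine, then $\Lambda''(s)>0$, and under $\mu_s$ the distribution function of $(\Sigma_ng-n\Lambda'(s))/\sqrt{n\Lambda''(s)}$ is uniformly within $O(n^{-1/2})$ of the standard normal one. □

By (1), the limit
$$f_j(x)=\lim_{m\to\infty}\log\frac{\mathbf 1A_j(x_1^m)\mathbf 1}{\mathbf 1A_j(x_2^m)\mathbf 1}$$
exists and is Hölder. Telescoping gives $\Sigma_nf_j=\log P_j(x^n)+O(1)$. We use Theorem 1 with $f=f_0$ and $g=f_1-f_0$, so that
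$$\Lambda(s)=\lim_{n\to\infty}\frac1n\log\sum_{x^n}P_0(x^n)^{1-s}P_1(x^n)^s.$$
Throughout, we assume
$$c=\Lambda'(t)>\Lambda'(0)\quad\text{for some }t>0,\tag{2}$$
and put $I(c)=ct-\Lambda(t)$. The range $0<t<1$ consists of the thresholds strictly between the limiting means of $S_n/n$ under $P_0$ and $P_1$.

The letter $C$ denotes positive constants that depend only on the models and $t$, and may change from line to line. We write $\asymp$ for equality up to such factors.

A *simulation chain with $M$ states* is a distribution
$$Q(x^n)=\sum_{\sigma_0,\ldots,\sigma_n}q_0(\sigma_0)\prod_{i=1}^nq_i(x_i,\sigma_i|\sigma_{i-1}),\qquad \sigma_i\in\{1,\ldots,M\},\tag{3}$$
where $q_0$ is a distribution and the other $q_i$ are stochastic kernels. They may depend on $n$. The chain is *homogeneous* if one initial distribution and one kernel serve for all $i$ and $n$. It has *deterministic memory* if $\sigma_0$ is fixed and $\sigma_i$ is a function of $(i,\sigma_{i-1},x_i)$.

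One sample from $Q$ gives the estimate $\mathbf 1_{\Gamma_n}P_0(x^n)/Q(x^n)$. The weight is evaluated by the forward recursion; $M$ counts only the states of the generator. With $\pi_n=P_0(\cdot|\Gamma_n)$, the second moment divided by $\alpha_n^2$ is
$$R_n(Q)=\sum_{x^n}\frac{\pi_n(x^n)^2}{Q(x^n)}.\tag{4}$$
We set $R_n(Q)=\infty$ if $Q$ vanishes somewhere on $\Gamma_n$. The relative variance is $R_n(Q)-1$. The *degradation*
$$\Delta(Q)=\limsup_{n\to\infty}\frac1n\log R_n(Q)$$
corresponds to $2I(c)-J_Q(c)$ in [1]. The chain is efficient when $\Delta(Q)=0$.

## III. The Optimal Finite-State Simulation Chain

Put $\tau_0=1-t$, $\tau_1=t$, and $d=d_0+d_1-2$. Define
$$\mathcal J=\{j:\tau_j\notin\{0,1,2,\ldots\}\},\qquad r=\sum_{j\in\mathcal J}(d_j-1).\tag{5}$$
Thus $r=d$ unless $t$ is an integer.

### A. The Twisted Process

For pairs of rows $u=(u_0,u_1)$ and columns $y=(y_0,y_1)$, write
$$\langle u,y\rangle=(u_0y_0)^{\tau_0}(u_1y_1)^{\tau_1}.$$
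Let $A(w)$ act on pairs componentwise, and put $u_v=\mathbf 1A(v)$ and $y_w=A(w)\mathbf 1$.

Let $Y$ be the set of pairs of probability columns. Extend each continuous function $\phi$ on $Y$ so that it is homogeneous of degree $\tau_j$ in $y_j$. The Schauder–Tychonoff theorem gives a probability $\nu$ on $Y$ and $\lambda>0$ such that, for all these $\phi$,
$$\sum_{x\in\Omega}\int\phi(A(x)y)\,\nu(dy)=\lambda\int\phi\,d\nu.\tag{6}$$
Put $H(u)=\int\langle u,y\rangle\nu(dy)$. By (6),
$$P_*(w)=\lambda^{-|w|}H(u_w)/H(\mathbf 1)\tag{7}$$
is a consistent family of distributions. We call it the *twisted process*.

*Lemma 1:* The following hold uniformly in the words $p,v,w$.

i) $P_*(w)\asymp\lambda^{-|w|}P_0(w)^{1-t}P_1(w)^t$, and $\log\lambda=\Lambda(t)$.

ii) $P_*(w|v)\ge e^{-C_0|w|}$ for a constant $C_0$.

iii) $P_*(w|pv)=P_*(w|v)\exp O(\theta^{|v|})$ for $|v|\ge1$.

iv) There are positive functions $\chi,\chi'$ such that, for $|v|=|w|=L\ge1$,
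$$P_*(w|v)=\chi(v)\chi'(w)\langle u_v,y_w\rangle\exp O(\theta^L).$$ □

*Proof:* The entries of $A_j(v)$ are comparable, so $H(u_v)\asymp\langle u_v,\mathbf 1\rangle$. This gives i). It also bounds the one-letter conditional probabilities below, which gives ii).

We have $P_*(w|v)=\lambda^{-|w|}H(u_vA(w))/H(u_v)$. By (1), the ratio $\langle u_{pv},y\rangle/\langle u_v,y\rangle$ is independent of $y$ up to a factor $\exp O(\theta^{|v|})$. This proves iii). Likewise, $\langle u_v,A(w)y\rangle/\langle u_v,y_w\rangle$ is independent of $v$ up to a factor $\exp O(\theta^{|w|})$. Integrating over $y$ proves iv). □

*Lemma 2:* There is $n_0$ such that, for $n\ge n_0$,
$$\alpha_n=e^{-nI(c)+O(\log n)},\qquad \pi_n(x^n)\le C\sqrt n\,P_*(x^n).\tag{8}$$ □

*Proof:* By Lemma 1 i), $P_0(x^n)\asymp e^{-nI(c)}e^{-t(S_n-nc)}P_*(x^n)$. Hence $P_0\le Ce^{-nI(c)}P_*$ on $\Gamma_n$.

Also $P_*(x^n)\asymp\mu_t(x^n)$. For a sufficiently large constant $C'$, Theorem 1 gives $P_*(0<S_n-nc\le C')\ge1/(C\sqrt n)$ for large $n$. Therefore $\alpha_n\ge e^{-nI(c)}/(C\sqrt n)$, and both claims follow. □

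### B. Construction of a Simulation Chain

The hidden states of our chain are signed monomials in a Taylor expansion.

*Lemma 3:* For every integer $k\ge1$, there is a homogeneous chain $Q$ with at most $Ck^r$ states such that
$$Q(x^n)\ge\exp(-4\cdot10^{-k}n)\,P_*(x^n)\quad\text{for all }n,\ x^n.\tag{9}$$
If $r=0$, then $P_*$ itself is a homogeneous finite-state chain. □

*Proof: Step 1 (coordinates).* Let $z(u,y)\in[0,1]^d$ have coordinates
$$z_{j,i}=\frac{u_{j,i}\,y_{j,i}}{u_jy_j},\qquad j=0,1,\quad 1\le i<d_j.$$
Real power series $F=\sum_\beta F_\beta z^\beta$ with finite norm $\|F\|=\sum_\beta|F_\beta|20^{|\beta|}$ form a Banach algebra. Write $\beta=(\beta_0,\beta_1)$ according to the two groups of variables. Let $\mathcal A$ be the closed span of the monomials with $|\beta_j|\le\tau_j$ for each $j\notin\mathcal J$. At most $Ck^r$ of these have degree at most $k$. For $F\in\mathcal A$, put
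$$F^{[v]}(y)=\langle u_v,y\rangle F(z(u_v,y)),\qquad h_v(F)=\int F^{[v]}d\nu.$$

Fix a block length $m$. Let $w\in\Omega^m$, and let $v$ be in $\Omega^m$ or be the empty word $\emptyset$. Dropping $j$ for a moment, define
$$\kappa_{il}=\frac{(u_v)_iA(w)_{il}}{(u_w)_l},\qquad \ell_i(z)=\sum_l\kappa_{il}z_l,$$
where the last coordinate $z_l$ means one minus the sum of the others. At $z=z(u_w,y)$, we have $(u_v)_i(A(w)y)_i=(u_wy)\ell_i(z)$.

Restore $j$, and put $\bar\ell_j=\sum_i\ell_{j,i}$, $\psi_{j,i}=\ell_{j,i}/\bar\ell_j$, and $\omega=\bar\ell_0^{\,\tau_0}\bar\ell_1^{\,\tau_1}$. Then
$$F^{[v]}(A(w)y)=(T_{vw}F)^{[w]}(y),\qquad T_{vw}F=\omega\cdot(F\circ\psi).\tag{10}$$

By (1), $\kappa_{il}/\kappa_{il'}=1+O(\theta^m)$. Hence $\|\ell_{j,i}/\ell_{j,i}(0)-1\|=O(\theta^m)$, and the same holds for $\bar\ell_j$. We fix $m$, independently of $k$, so large that for all $v,w$
$$\|\psi_{j,i}\|\le2,\qquad \|\omega/\omega(0)-1\|\le1/8.\tag{11}$$
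For $j\notin\mathcal J$ and $|\beta_j|\le\tau_j$, the function $\bar\ell_j^{\,\tau_j}\psi_j^{\beta_j}$ is a polynomial of degree at most $\tau_j$. Thus $T_{vw}$ maps $\mathcal A$ to itself. From (6) and (10),
$$\sum_{w\in\Omega^m}h_w(T_{vw}F)=\lambda^mh_v(F).\tag{12}$$

*Step 2 (an invariant cone).* Let
$$\mathcal C=\{F\in\mathcal A:\|F-F_0\|\le F_0\},$$
and write $F\succeq F'$ if $F-F'\in\mathcal C$. Note that $F\in\mathcal A$ belongs to $\mathcal C$ whenever $\|F-s\|\le s$ for some constant $s\ge0$.

Let $\Pi$ delete the terms of degree greater than $k$, and put $\varepsilon=10^{-k}$. Clearly $\Pi\mathcal C\subset\mathcal C$. Take $F\in\mathcal C$, $T=T_{vw}$, and $s=\omega(0)F_0$. By (11),
$$\|TF-s\|\le\Big(\frac18+\frac98\cdot\frac1{10}\Big)s\le\frac s4,\qquad \|T(F-\Pi F)\|\le\frac98\,10^{-k-1}s\le\frac{\varepsilon s}8.$$
So $TF$ is within $s$ of $s$, and $\varepsilon TF-T(F-\Pi F)$ is within $\varepsilon s$ of $\varepsilon s$. Therefore
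$$T\mathcal C\subset\mathcal C,\qquad T\Pi F\succeq(1-\varepsilon)TF.\tag{13}$$
On $[0,1]^d$, we have $F\ge\frac{19}{20}F_0$ and $|F-\Pi F|\le20^{-k-1}F_0$. Hence $h_v$ is positive on $\mathcal C\setminus\{0\}$, and
$$(1-\varepsilon)h_v(F)\le h_v(\Pi F)\le(1+\varepsilon)h_v(F).\tag{14}$$

*Step 3 (the chain).* The cone $\Pi\mathcal C$ is generated by the set $\mathcal G$ consisting of $1$ and the functions $1\pm(z/20)^\beta$ in $\mathcal A$ with $0<|\beta|\le k$. For $G\in\mathcal G$, choose nonnegative coefficients such that
$$\Pi T_{vw}G=\sum_{G'\in\mathcal G}B_{vw}(G,G')\,G'.$$
The chain starts at $(\emptyset,1)$. From $(v,G)$, it emits the block $w$ and moves to $(w,G')$ with probability proportional to $B_{vw}(G,G')h_w(G')$. By (12) and (14), the normalizing sum is positive and at most $(1+\varepsilon)\lambda^mh_v(G)$.

Put $T_i=T_{w_{i-1}w_i}$, with $w_0=\emptyset$. Summing over the hidden path, and then using (14) once and (13) repeatedly, gives
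$$Q(w_1\cdots w_N)\ge\frac{h_{w_N}(\Pi T_N\cdots\Pi T_11)}{(1+\varepsilon)^N\lambda^{mN}h_\emptyset(1)}\ge\frac{(1-\varepsilon)^{N+1}}{(1+\varepsilon)^N}\cdot\frac{h_{w_N}(T_N\cdots T_11)}{\lambda^{mN}h_\emptyset(1)}.$$
By (7) and (10), the last fraction is $P_*(w_1\cdots w_N)$. The factor before it is at least $e^{-4\varepsilon N}$. Taking marginals with $N=\lceil n/m\rceil\le n$ proves (9).

To emit one letter at a time, add the position within the block to the state. This uses $1+m|\Omega|^m|\mathcal G|\le Ck^r$ states.

If $r=0$, then $\mathcal A$ is finite-dimensional and $\Pi$ is the identity for large $k$. The argument with $\varepsilon=0$ gives $Q\ge P_*$, hence $Q=P_*$. □

### C. Lemmas for the Converse

We say that the models satisfy *condition* (G) if there are letters $a,b$ with the following two properties.

- List the ratios of the non-Perron eigenvalues of $A_j(a)$ to its Perron eigenvalue, for $j=0,1$, as $\rho_1,\ldots,\rho_d$. These are nonzero, and $\rho^\gamma\ne1$ for every $\gamma\in\mathbb Z^d\setminus\{0\}$. In particular, each $A_j(a)$ has distinct eigenvalues.
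- Let the columns of $E_j$ be eigenvectors of $A_j(a)$, the first being the positive one. Then $E_j^{-1}A_j(b)E_j$ is invertible and has no zero in its first row or first column.

Some condition is needed: matrices of rank one give ordinary Markov chains, to which [1] applies.

*Lemma 4:* For fixed $\Omega,d_0,d_1$, condition (G) holds for Lebesgue almost every pair of models. □

*Proof:* Fix $a\ne b$. The pair $(A_0(a),A_1(a))$ ranges over an open set. Almost everywhere, each matrix has distinct nonzero eigenvalues. These are locally holomorphic in the entries and can be varied independently over $\mathbb C$. So each $\rho^\gamma-1$ is locally a nonzero holomorphic function, and its real zero set is null. For $d_j\ge2$, almost everywhere $\mathbf 1$ is not a right eigenvector of $A_j(a)$.

Given such an $A_j(a)$, the matrix $A_j(b)$ ranges over an open part of an affine space containing every direction $X$ with $X\mathbf 1=0$. Each entry of $E_j^{-1}A_j(b)E_j$ has the form $uA_j(b)y$, with $u\ne0$ and $y$ not proportional to $\mathbf 1$. It is therefore nonconstant on that space. The determinant is not identically zero there, because the space contains a diagonal matrix with positive diagonal. For $d_j=1$ there is nothing to check. □

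*Example:* Let $P_0$ be memoryless and binary, with $d_0=1$. Let $P_1$ be a Gilbert–Elliott model, $A_1(x)=T\operatorname{diag}(e(x))$, with a positive invertible $2\times2$ transition matrix $T$ and two different error probabilities in $(0,1)$. Then $0<|\rho_1|<1$. Also $A_1(b)$ is $A_1(a)$ times a nonscalar positive diagonal matrix, so the two matrices share neither Perron vector. Thus (G) holds for every such pair.

For the rest of this subsection, assume (G) and $r\ge1$. For positive pairs $u,y$, define $\xi(u),\eta(y)\in\mathbb C^d$ by
$$u_jE_j=s_j(1,\xi_j),\qquad E_j^{-1}y_j=s_j'(1,\eta_j)^{\mathsf T}.$$
Here $s_j,s_j'>0$, and $u_jy_j=s_js_j'(1+\xi_j\cdot\eta_j)$ with the bilinear dot product. Write $\xi_v=\xi(u_v)$, $\eta_w=\eta(y_w)$, and
$$K(\xi,\eta)=(1+\xi_0\cdot\eta_0)^{\tau_0}(1+\xi_1\cdot\eta_1)^{\tau_1}.$$
After a change of $\chi$ and $\chi'$, Lemma 1 gives
$$P_*(w|pv)=\chi(v)\chi'(w)K(\xi_v,\eta_w)\exp O(\theta^L),\qquad |v|=|w|=L.\tag{15}$$

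Right multiplication by $A(w)$ induces a rational map $g_w$ of $\xi$, with $g_{vw}=g_w\circ g_v$. The map $g_a$ is the linear contraction $\operatorname{diag}(\rho)$. The map $g_b$ is biholomorphic near $0$, and $\zeta=g_b(0)$ has no zero coordinate. The same holds for left multiplication and $\eta$, with words read backward.

Choose a Euclidean ball $U\subset\mathbb C^d$ centered at $0$, of radius at most $1/2$, such that both maps induced by $b$ are biholomorphic near $\overline U$. With principal branches, $K$ is holomorphic and $|K|\asymp1$ on $U\times U$. Put
$$V_L=\{v\in\Omega^L:\xi_v\in U\},\qquad W_L=\{w\in\Omega^L:\eta_w\in U\}.$$

We use three facts about plurisubharmonic (psh) functions, always taken not identically $-\infty$. For the first two, see [16, Secs. 3.2, 4.1].

- **(P1)** The family $\mathcal F$ of psh functions $\phi\le0$ on $U$ with $\max_{\overline U/2}\phi\ge-1$ is compact in $L^1_{\rm loc}(U)$. On $\mathcal F$, the maximum over a fixed compact subset of $U$ is upper semicontinuous. The supremum over a fixed nonempty open subset is finite and lower semicontinuous.
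- **(P2)** The supremum of a psh function over concentric balls is a convex function of the logarithm of the radius.
- **(P3)** (Siu [17]) The Lelong number of $\phi$ at $\xi$ is $\lim_{s\downarrow0}(\sup_{|\xi'-\xi|<s}\phi(\xi'))/\log s$. For $\epsilon>0$, the points where it is at least $\epsilon$ form a proper analytic subset of $U$.

*Lemma 5:* There is $C_1$ such that, for all $N\ge1$, all $L\ge C_1N$, and all bounded holomorphic $F$ on $U$,
$$\sup_{U/2}|F|\le e^{C_1N}\max_{v\in V_L}|F(\xi_v)|+e^{-N}\sup_U|F|.\tag{16}$$
The same holds for the points $\eta_w$, $w\in W_L$. □

*Proof:* By symmetry it suffices to treat $\xi$. Choose $l_0$ such that $g_a^lg_b(\overline U)\subset U/4$ for $l\ge l_0$. Call a word $a^mba^l$ with $l\ge l_0$ *admissible*. Its map $g_a^lg_bg_a^m$ is biholomorphic near $\overline U$ and sends $\overline U$ into $U/4$.

*Step 1 (one function).* We show that every $\phi\in\mathcal F$ has an admissible $w$ with
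$$\max_{g_w(\overline U)}\phi-\sup_{g_w(U/2)}\phi<\tfrac12.\tag{17}$$

First, no nonzero holomorphic germ $G$ at $0$ vanishes at $g_a^l\zeta$ for all large $l$. Indeed,
$$G(g_a^l\zeta)=\sum_\beta G_\beta\zeta^\beta(\rho^\beta)^l.$$
Let $\mu$ be the largest $|\rho^\beta|$ with $G_\beta\ne0$; finitely many $\beta$ attain it. Then $\mu^{-l}G(g_a^l\zeta)$ is $o(1)$ plus a finite combination of $l$th powers of numbers of modulus one. By (G), these numbers are distinct and the coefficients are nonzero. The mean square of the combination over $l$ is therefore positive, which proves the assertion.

Let $\rho_-=\min_i|\rho_i|$, $\rho_+=\max_i|\rho_i|$, and $\epsilon=\log\rho_+/(2\log\rho_-)$. By (P3) and the assertion, there is $l\ge l_0$ such that the Lelong number of $\phi$ at $g_a^l\zeta$ is less than $\epsilon$. Put $\tilde\phi=\phi\circ g_a^l\circ g_b$. Since the change of variables is bi-Lipschitz, $\sup_{sU}\tilde\phi\ge\epsilon\log s$ for all small $s>0$.

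By (P2), the function
$$\Phi(s)=\sup_{e^sU}\tilde\phi\circ g_a^m$$
is convex and nonpositive for $s\le s_1=m\log(1/\rho_+)$. Since $g_a^mU\supset\rho_-^mU$, we have $\Phi(0)\ge\epsilon m\log\rho_-=-s_1/2$ for large $m$. Hence
$$\Phi(0)-\Phi(-\log2)\le\frac{\Phi(s_1)-\Phi(0)}{s_1}\log2\le\frac{\log2}2.$$
As $\Phi$ is continuous at $0$, this proves (17) for $w=a^mba^l$.

*Step 2 (uniformity).* By (P1), condition (17) is open in $\phi$. A fixed finite set of admissible words therefore serves for all of $\mathcal F$. For these words, (P1) also gives $\sup_{g_w(U/2)}\phi\ge-C$ on $\mathcal F$.

For any psh $\phi$ bounded above on $U$, define its doubling index by $\mathcal N(\phi)=\sup_U\phi-\sup_{U/2}\phi$. Apply the preceding statements to $(\phi-\sup_U\phi)/\mathcal N(\phi)$. We obtain a word $w$ in the finite set such that
$$\mathcal N(\phi\circ g_w)\le\tfrac12\mathcal N(\phi),\qquad \sup_U\phi\circ g_w\ge\sup_U\phi-C\mathcal N(\phi).\tag{18}$$
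If $\mathcal N(\phi)=0$, then $\phi$ is constant by the maximum principle, and (18) is trivial.

*Step 3 (iteration).* Normalize $\sup_U|F|=1$. We may assume $\sup_{U/2}|F|\ge e^{-N}$, so that $\mathcal N(\log|F|)\le N$. Apply (18) $i$ times. The losses in the supremum form a geometric series. We obtain a concatenation $w$ of admissible words with
$$|w|\le Ci,\qquad \mathcal N(\log|F\circ g_w|)\le2^{-i}N,\qquad \sup_U|F\circ g_w|\ge e^{-CN}.$$

There is $\delta_0\in(0,1)$ such that any bounded holomorphic $G\not\equiv0$ with $\mathcal N(\log|G|)\le\delta_0$ satisfies $|G|\ge\frac12\sup_U|G|$ on $U/4$. Otherwise, by Montel's theorem and the maximum principle, a sequence of normalized counterexamples would converge locally uniformly to a constant of modulus one.

Take $i=\lceil\log_2(N/\delta_0)\rceil$. Then $|w|\le CN$ and $|F|\ge e^{-CN}$ on $g_w(U/4)$. If $C_1$ is large and $L\ge C_1N$, the word $v=a^{L-|w|}w$ has $\xi_v\in g_w(U/4)$. This proves (16). □

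*Lemma 6:* There is $C_2$ such that, if $k\ge1$ and $L\ge C_2k$, every matrix $Z$ on $V_L\times W_L$ of rank less than $\binom{k+r}{r}$ satisfies
$$\max_{v,w}|K(\xi_v,\eta_w)-Z(v,w)|\ge e^{-C_2k}.\tag{19}$$ □

*Proof:* The Taylor expansion of $K$ is diagonal:
$$K=\sum_\beta c_\beta\,\xi^\beta\eta^\beta,\qquad c_\beta=\prod_j\binom{\tau_j}{|\beta_j|}\frac{|\beta_j|!}{\beta_j!}.$$
Let $\mathcal I$ consist of the $\beta$ with $|\beta|\le k$ and $\beta_j=0$ for $j\notin\mathcal J$. It has $\binom{k+r}r$ elements. For $j\in\mathcal J$, the ratios $|\tau_j-i|/(i+1)$, $i\ge0$, are bounded away from zero. Hence $|c_\beta|\ge e^{-Ck}$ on $\mathcal I$.

Cauchy's estimate gives $|F_\beta|\le e^{Ck}\sup_{U/2}|F|$ for $\beta\in\mathcal I$. By (16), the functional $F\mapsto F_\beta$ is bounded by a sum of two seminorms. The Hahn–Banach theorem splits it accordingly. Thus there are coefficients $\gamma_\beta(v)$ such that
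$$\sum_{v\in V_L}|\gamma_\beta(v)|\le e^{Ck+C_1N},\qquad \Big|F_\beta-\sum_v\gamma_\beta(v)F(\xi_v)\Big|\le e^{Ck-N}\sup_U|F|.$$
Choose $\gamma'_\beta(w)$ in the same way for $\eta$, with $N'=(C_1+1)N$ in place of $N$.

Let $\delta$ be the left side of (19). Apply the first formula to the coefficient of $\eta^{\beta'}$ in $K$, as a function of $\xi$. Then apply the second to each $K(\xi_v,\cdot)$. For $\beta,\beta'\in\mathcal I$, this gives
$$\Big|c_\beta\mathbf 1_{\{\beta=\beta'\}}-\sum_{v,w}\gamma_\beta(v)Z(v,w)\gamma'_{\beta'}(w)\Big|\le e^{Ck}\big(e^{-N}+e^{C_1N-N'}+e^{C_1(N+N')}\delta\big).$$

Take $N$ to be a large constant multiple of $k$, and suppose $\delta\le e^{-N-C_1(N+N')}$. Then the right side is less than $\min_{\mathcal I}|c_\beta|/|\mathcal I|$. The matrix of double sums is therefore invertible, so $Z$ has rank at least $|\mathcal I|$, a contradiction. All uses of (16) are valid once $L\ge C_1N'$. □

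We next convert (19) into a loss that accumulates along the sequence. As in [1], two KL divergences appear.

*Lemma 7:* For every distribution $\pi$ on $\Omega^n$ and every chain $Q$ with $M$ states,
$$D(\pi\|Q)+D(\pi\|P_*)\ge n\exp(-CM^{1/r})-1.\tag{20}$$
If $Q$ has deterministic memory, the right side may be replaced by $n(2M)^{-C}-1$. □

*Proof:* We may assume $D(\pi\|Q)<\infty$. Extend $\pi$ to the state path by the conditional law $Q(\sigma_0^n|x^n)$; this leaves its divergence from $Q$ unchanged. Divide the sequence into $N=\lfloor n/L\rfloor$ blocks $X_1,\ldots,X_N$ of length $L$, with $L$ chosen below. Write $X^i=X_1\cdots X_i$. For $0\le i<N$, put
$$e_i=E_\pi D\big(\pi(X_{i+1}|X^i,\sigma_{iL})\,\|\,Q(X_{i+1}|\sigma_{iL})\big),$$
$$e_i'=E_\pi D\big(\pi(X_{i+1}|X^i)\,\|\,P_*(X_{i+1}|X^i)\big).$$
The chain rule, data processing, and convexity give
$$\sum_ie_i\le D(\pi\|Q),\qquad \sum_ie_i'\le D(\pi\|P_*).\tag{21}$$

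Fix $1\le i<N$, and put $\delta=\sqrt{2(e_i+e_i'+e_{i-1}')}$. Let $Q(w|\sigma)$ be the law of block $i+1$ given $\sigma_{iL}=\sigma$. Let $p,v,w$ range over the values of $X^{i-1},X_i,X_{i+1}$. Pinsker's inequality gives
$$\sum_{p,v,w}\Big|\pi(pv)P_*(w|pv)-\sum_\sigma\pi(pv,\sigma)Q(w|\sigma)\Big|\le2\delta,\tag{22}$$
$$\sum_{p,v}|\pi(pv)-\pi(p)P_*(v|p)|\le\delta.\tag{23}$$

Put $k=\lceil rM^{1/r}\rceil$ in the general case, and $k=\lceil\log_2(M+1)\rceil$ for deterministic memory. We claim that there is $C_3$ such that, if $L\ge C_3k$ and $\delta\le e^{-2C_0L}/8$, then
$$e^{-C_3k}\le C\big(\theta^L+\delta e^{2C_0L}\big).\tag{24}$$

*General case.* By (23) and Lemma 1 ii), $\pi(X_i=v)\ge e^{-C_0L}/2$. By (15) and Lemma 1 ii), $\chi(v)\chi'(w)\ge e^{-C_0L}/C$ on $V_L\times W_L$. Summing over $p$ inside (22) and using (15), we find that
$$Z(v,w)=\frac{\sum_\sigma\pi(X_i=v,\sigma_{iL}=\sigma)Q(w|\sigma)}{\pi(X_i=v)\chi(v)\chi'(w)}$$
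differs from $K(\xi_v,\eta_w)$ by at most the right side of (24). Its rank is at most $M<(1+k/r)^r\le\binom{k+r}r$. Lemma 6 gives (24).

*Deterministic memory.* For a large fixed $m$, the maps of $a^mba^{l_0}$ and $a^mba^{l_0+1}$ send $\overline U$ to disjoint compact sets. Both maps are bi-Lipschitz. The $2^k$ concatenations of $k$ such words therefore have images separated by at least $e^{-Ck}$. Pad them on the left with $a$ to length $L$. This gives more than $M$ words of $V_L$ whose points $\xi_v$ are separated by $e^{-Ck}$.

Let $\sigma(pv)$ be the state reached after $pv$. By (22) and (23),
$$\sum_p\pi(p)\sum_vP_*(v|p)\,\big\|P_*(\cdot|pv)-Q(\cdot|\sigma(pv))\big\|_1\le4\delta.$$
Choose $p$ for which the inner sum is at most $4\delta$. Two of the separated words, say $v$ and $v'$, have $\sigma(pv)=\sigma(pv')$. Using Lemma 1 ii) twice, we obtain for every $w$
$$\Big|\frac{P_*(w|pv)}{P_*(w|pv')}-1\Big|\le4\delta e^{2C_0L}\le\frac12.$$
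By (15), $\kappa=\chi(v)/\chi(v')\asymp1$. The function
$$F(\eta)=\kappa\,K(\xi_v,\eta)/K(\xi_{v'},\eta)-1$$
is thus bounded by $C$ on $U$, and by the right side of (24) at each $\eta_w$, $w\in W_L$.

The $j$th block of its gradient at $0$ is $\kappa\tau_j(\xi_v-\xi_{v'})_j$. Both $\tau_j$ are nonzero, since $t>0$ and $r\ge1$ excludes $t=1$. Cauchy's estimate gives $\sup_{U/2}|F|\ge e^{-Ck}$. Lemma 5, with its parameter a large multiple of $k$, now gives (24).

*Completion.* Take $L=C_4k$, with the integer $C_4\ge C_3$ so large that $C\theta^L\le e^{-C_3k}/2$ in (24). Whether or not $\delta\le e^{-2C_0L}/8$, we conclude that $\delta\ge e^{-Ck}$. Summing $\delta^2$ over $i$ and using (21),
$$D(\pi\|Q)+D(\pi\|P_*)\ge(n/L-2)e^{-Ck}\ge ne^{-C'k}-1.$$
The two choices of $k$ give the two assertions. □

### D. The Minimum Variance with $M$ States

Recall that the matrices are positive and that (2) is assumed. The following bounds hold for all $M\ge1$ and $n\ge n_0$.

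*Theorem 2:* If $r=0$, some homogeneous finite-state chain has $R_n(Q)\le C\sqrt n$. If $r\ge1$, the following hold.

i) Some homogeneous chain with $M$ states satisfies
$$\log R_n(Q)\le Cn\exp(-M^{1/r}/C)+\tfrac12\log n+C.$$

ii) Under (G), every chain with $M$ states satisfies
$$\log R_n(Q)\ge n\exp(-CM^{1/r})-\tfrac12\log n-C.$$ □

*Proof:* By (4) and (8), the inequality $Q\ge e^{-s}P_*$ implies $R_n(Q)\le C\sqrt n\,e^s$. The case $r=0$ follows from Lemma 3. For i), use the largest $k$ that Lemma 3 allows with $M$ states. If there is none, then $M$ is bounded, and independent uniform letters suffice after $C$ is enlarged.

For ii), Jensen's inequality gives $\log R_n(Q)\ge D(\pi_n\|Q)$, while (8) gives $D(\pi_n\|P_*)\le\frac12\log n+C$. Apply Lemma 7 to $\pi_n$. □

*Theorem 3:* Let $r\ge1$.

i) Some homogeneous chain with deterministic memory and $M$ states satisfies
$$\log R_n(Q)\le CnM^{-1/C}+\tfrac12\log n+C.$$

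ii) Under (G), every chain with deterministic memory and $M$ states satisfies
$$\log R_n(Q)\ge n(2M)^{-C}-\tfrac12\log n-C.$$ □

*Proof:* Part i) is the usual Markov approximation. Store the last $l$ letters, or all letters if fewer have appeared, and call this word $v$. Draw the next letter from $P_*(\cdot|v)$. This uses fewer than $2|\Omega|^l$ states, and Lemma 1 iii) gives $Q\ge e^{-Cn\theta^l}P_*$. Take $l$ as large as $M$ allows, treating bounded $M$ as before. Part ii) follows from the second assertion of Lemma 7, exactly as in Theorem 2. □

*Corollary 1:* Assume (G). An efficient finite-state chain exists if and only if $r=0$. For $r\ge1$, the infimum $\Delta_M$ of $\Delta(Q)$ over chains with $M$ states satisfies
$$\exp(-CM^{1/r})\le\Delta_M\le C\exp(-M^{1/r}/C).$$
For $r\ge1$ and each fixed $s>1/2$, the least number of states for which $R_n(Q)\le n^s$ is possible is $\Theta((\log n)^r)$. With deterministic memory it is $n^{\Theta(1)}$. □

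*Proof:* For the degradation, divide the bounds of Theorem 2 by $n$. For the number of states, $R_n(Q)\le n^s$ forces the leading term of each lower bound to be $O(\log n)$. The leading terms of the upper bounds are $O(1)$ for $M=\lceil(C'\log n)^r\rceil$ and $M=\lceil n^{C'}\rceil$, respectively. □

These chains attain $R_n(Q)=O(\sqrt n)$, the usual order for exact twisting of independent sums [18]. In the Gilbert–Elliott example, an efficient finite chain exists exactly when $t$ is a positive integer. At every other $t$ allowed by (2), the least degradation is $e^{-\Theta(M)}$.

## IV. Geometric Relation of $P_*$ and $Q$

In [1], the twisted chains form a geodesic in the manifold of Markov chains. By Lemma 1,
$$\log P_*(x^n)=(1-t)\log P_0(x^n)+t\log P_1(x^n)-n\Lambda(t)+O(1),$$
so $P_*$ is the point with parameter $t$ on the corresponding geodesic through $P_0$ and $P_1$. For hidden Markov endpoints, we can measure its distance from the finite-state models.

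*Theorem 4:* Assume (2), (G), and $r\ge1$. Then
$$\exp(-CM^{1/r})\le\inf_Q\limsup_{n\to\infty}\frac1nD(P_*\|Q)\le C\exp(-M^{1/r}/C),$$
where the divergence is taken on $\Omega^n$ and the infimum is over chains with $M$ states. The bounds also hold if only homogeneous chains are allowed. □

*Proof:* The lower bound is (20) with $\pi=P_*$. The upper bound follows from (9), with $k$ chosen as in Theorem 2. □

Thus, for generic endpoints with $d\ge1$, every interior point of the geodesic has positive divergence rate from the hidden Markov models of any fixed size. Near the Perron vectors, its past and future interact through $K$, which has on the order of $k^r$ nonzero Taylor terms up to degree $k$. Lemmas 3 and 6 show that this count is, up to constants, the number of states needed for accuracy $e^{-\Theta(k)}$, however thin the set of filter values may be.

## V. Conclusion

For the likelihood ratio test between positive hidden Markov models, the twisted distribution remains efficient, in line with the suggestion of [1]. Under the generic condition (G), however, no finite-state chain is efficient unless $r=0$. For $r\ge1$, the least degradation with $M$ states is $\exp(-\Theta(M^{1/r}))$, and deterministic memory achieves only a power law.

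The constants in the upper and lower exponents depend on the models and the threshold, and we have not matched them. We have also not treated matrices with zero entries, or the converse for pairs that violate (G).
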